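# Description-Length Novelty Is a Squared Distance: A Sharp Triangle Inequality for von Mises–Fisher Latent Models

Claude

*Autonomous unpublished manuscript*

## Abstract

MDL-guided sampling calls a batch of latent points novel when it is expensive to encode jointly with each existing community. We ask whether this expense obeys a triangle inequality. Let $\rho^2$ be the novelty score with its size-dependent penalty removed. For von Mises–Fisher (vMF) and Gaussian latent models in every dimension $d\ge2$, we prove that batches of sizes $n_1,n_2,n_3$ satisfy
$$\rho_{13}\le\sqrt{\max(n_1,n_2,n_3)/n_2}\;(\rho_{12}+\rho_{23}).$$
The constant is optimal for every triple of sizes. In particular, $\rho$ is a metric on the distributions fitted to batches of a common size. In the vMF case, $e^{-t\rho^2}$ is positive definite for no $t>0$, so neither Hilbert embeddings nor log-determinant representations can give the result. Our proof uses a two-point minorant principle and a fourth-order inequality for the vMF entropy. The same principle determines exactly which smooth functions preserve the metric property of Jensen divergences under composition.

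## 1 Introduction

### 1.1 Motivation

Nakagawa and Yamanishi [1] generate new graph communities by sampling in a latent space fitted with a vMF mixture. A proposed batch must be far from every existing component. They measure this by description length under the Minimum Description Length (MDL) principle, and contrast their criterion with distance-based ones.

It is natural to ask whether the criterion is a distance after all. Can one batch be close to two communities that are far from each other? Does a batch close to a very novel batch inherit its novelty? If accepted batches must also be novel to one another, can one early acceptance block many well-separated later ones? All three questions turn on a triangle inequality.

There are two difficulties. The vMF likelihood is maximized by inverting a ratio of Bessel functions, so the score has no closed form. Also, the batches being compared usually have different sizes.

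This paper has three aims. The first is to find the optimal triangle inequality for all sizes. The second is to give a general criterion from which it follows. The third is to decide whether the resulting geometry is Euclidean.

### 1.2 Significance and Novelty

A) *Sharp Triangle Inequality.* Theorem 5.2 gives the best constant for both latent models of [1]. The ordinary triangle inequality holds for all batches of sizes $n_1,n_2,n_3$ if and only if $n_2\ge\max(n_1,n_3)$.

B) *Two-Point Minorant Principle.* It suffices to touch the negative entropy from below, at any two prescribed points, by a function that satisfies the inequality. This yields a criterion for rotation-invariant functions (Theorem 4.3) and a necessary and sufficient composition rule (Theorem 4.4).

C) *Log-Convexity for the vMF Entropy.* As a function of the squared mean resultant length, the negative vMF entropy has log-convex first and second derivatives in every dimension (Theorem 5.1).

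D) *Non-Euclidean Geometry.* The vMF novelty metric has no isometric Hilbert embedding. Its Gaussian kernel fails to be positive definite at every bandwidth (Theorem 5.3).

### 1.3 Related Work

In an exponential family, the likelihood cost of merging two clusters is a weighted Jensen gap of the negative entropy; see Telgarsky and Dasgupta [12]. Metric properties of Jensen gaps have been studied for equal weights. Endres and Schindelin [5] treated the Jensen–Shannon divergence. Chen, Chen and Rao [4] showed that for a smooth strictly convex function of one variable, the criterion is log-convexity of the second derivative.

In several variables there are two main methods. One is Hilbert embedding, which Acharyya, Banerjee and Boley [2] related to infinite divisibility. Carlen, Lieb and Seiringer used it for rotation-invariant functions that are positive mixtures of $e^{c\|x\|^2}$ (see [13, §3]). The other is Sra's theorem for $-\log\det$ [10], extended to positive mixtures of log-determinants by Virosztek [13] and Sra [11], and developed further by Zhang [15]. Sra [11, §6.1] also showed that composition with a completely monotone function preserves the metric property.

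The equal-size Gaussian case of Theorem 5.2 is therefore Sra's. To our knowledge, the vMF case and the optimal inequality for unequal sizes are new. Theorem 5.3 shows that the vMF case is beyond both methods, and Theorem 4.4 replaces complete monotonicity by the exact condition.

We borrow two classical techniques. Touching minorants come from the Markov–Krein theory of moment inequalities [7]. Qualitative analysis of the Riccati equation is a standard way to bound Bessel ratios [9].

## 2 Overall Flow of the Argument

1) *Reduction step*: We write the novelty score as a weighted Jensen gap of a convex function $F$.

2) *Linearization step*: We express the triangle inequality as a family of linear inequalities in six values of $F$. Only two of the six coefficients are negative.

3) *Minorant step*: We touch $F$ from below at those two points by $\alpha+\beta\|x\|^2+\beta'e^{c\|x\|^2}$, for which the inequality is elementary.

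4) *Bessel step*: We show that such minorants exist for the vMF entropy by analyzing a planar differential equation.

## 3 Latent Models and the Novelty Score

### 3.1 Preliminary 1: Latent Models

Fix $d\ge2$ and put $p=d-1$. In each model below, the maximized log-likelihood of $n$ points is $nF(x)$ plus a constant multiple of $n$. Here $x$ is the sample mean of a sufficient statistic and $F$ is smooth and strictly convex.

**Model V** is the vMF family on $\mathbb S^{d-1}$, with density proportional to $\exp(\lambda\mu^\top\phi)$. The statistic $x$ is the mean of the unit vectors $\phi_i$. The Bessel ratio $A=I_{d/2}/I_{d/2-1}$ is an odd real-analytic bijection $\mathbb R\to(-1,1)$ with $A'>0$. It satisfies
$$A'(\lambda)=1-A(\lambda)^2-pA(\lambda)/\lambda. \tag{1}$$
We have $F(x)=f(\|x\|)$ on the open unit ball, where $f'=A^{-1}$. Since $f$ is even and analytic,
$$F(x)=g_d(\|x\|^2)$$
for a function $g_d$ analytic on $[0,1)$.

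**Model G** is the $d$-dimensional Gaussian family with unknown mean and covariance. The statistic is the mean $X$ of the matrices $\binom1{z_i}\binom1{z_i}^{\top}$. Its determinant equals that of the sample covariance, so $F(X)=-\frac12\log\det X$.

**Model VR**, the main model of [1], combines a vMF direction with an independent Gaussian radius. Its $F$ is the sum of the functions for Model V and for the one-dimensional Model G.

A *batch* is a finite sequence whose maximum likelihood estimate exists. The possible sizes are $n\ge2$ in Models V and VR, and $n\ge d+1$ in Model G.

### 3.2 Preliminary 2: The Novelty Score as a Jensen Gap

The code-length of a batch $\boldsymbol z$ of size $n$ is $\mathcal L(\boldsymbol z)=-\log\max_\theta p(\boldsymbol z;\theta)+\log C_n$. We use only that the penalty $\log C_n$ is a finite number depending on $n$ alone. The novelty score of [1] is
$$\mathcal N(\boldsymbol z,\boldsymbol z')=\mathcal L(\boldsymbol z\oplus\boldsymbol z')-\mathcal L(\boldsymbol z)-\mathcal L(\boldsymbol z'),$$
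where $\oplus$ denotes concatenation. For positive weights $n,n'$, define
$$J_{n,n'}(x,x')=nF(x)+n'F(x')-(n+n')F\Big(\frac{nx+n'x'}{n+n'}\Big).$$
Put $\gamma(n,n')=\log C_n+\log C_{n'}-\log C_{n+n'}$. Batches with sizes $n,n'$ and statistics $x,x'$ then satisfy
$$\rho(\boldsymbol z,\boldsymbol z')^2:=\mathcal N(\boldsymbol z,\boldsymbol z')+\gamma(n,n')=J_{n,n'}(x,x'). \tag{2}$$
The novelty condition of [1] reads $\rho(\boldsymbol z_i,\boldsymbol z')^2>(n_i+n')\epsilon_1+\gamma(n_i,n')$ for every component $\boldsymbol z_i$.

## 4 Conditions for the Triangle Inequality

Let $F$ be any convex function on a convex set. We call $F$ **triangular** if, for all $\omega\in(0,1]$ and all $x_1,x_2,x_3$,
$$\sqrt{J_{\omega,1}(x_1,x_3)}\le\sqrt{J_{\omega,1}(x_1,x_2)}+\sqrt{J_{1,1}(x_2,x_3)}. \tag{3}$$
We call $F$ a **metric generator** if (3) holds for $\omega=1$.

For $P,P'\ge0$ we have $(\sqrt P+\sqrt{P'})^2=\inf_{0<t<1}\{P/t+P'/(1-t)\}$. Hence (3) is equivalent to
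$$\Lambda(F):=\frac{J_{\omega,1}(x_1,x_2)}t+\frac{J_{1,1}(x_2,x_3)}{1-t}-J_{\omega,1}(x_1,x_3)\ge0\quad\text{for all }0<t<1. \tag{4}$$
The functional $\Lambda$ is linear and vanishes on affine functions. Both classes are therefore closed under positive mixtures, pointwise limits, affine substitutions and addition of affine functions.

**Lemma 4.1** (Two-Point Minorants). *Suppose that for any two points of the domain there is a triangular $H\le F$ that equals $F$ at both. Then $F$ is triangular. The same holds for metric generators.*

*Proof.* As a supremum of convex functions, $F$ is convex. In (4), the values at $x_1$, $x_2$, $x_3$ and $(\omega x_1+x_3)/(1+\omega)$ have the positive coefficients
$$\omega\Big(\frac1t-1\Big),\qquad\frac1t+\frac1{1-t},\qquad\frac1{1-t}-1,\qquad1+\omega .$$
The only other points involved are $(\omega x_1+x_2)/(1+\omega)$ and $(x_2+x_3)/2$. Choose $H$ equal to $F$ at these two. Then $\Lambda(F-H)\ge0$, so $\Lambda(F)\ge\Lambda(H)\ge0$. $\square$

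**Proposition 4.2.** *The following functions are triangular:*

1. *$e^x$ on $\mathbb R$;*
2. *$\|x\|^2$ and $e^{c\|x\|^2}$, $c>0$, on $\mathbb R^d$;*
3. *$-\log\det X$ and $\operatorname{tr}X\log X$ on Hermitian positive definite matrices.*

The proof is in Appendix A. Part 3 extends the metric theorems of [5, 10, 13] to unequal weights.

**Theorem 4.3** (Rotation-Invariant Functions). *Let $g\in C^2[0,b)$, with $g'$ and $g''$ positive and log-convex. Then $g(\|x\|^2)$ is triangular on $\{\|x\|^2<b\}$ in every dimension.*

*Proof sketch.* Any two points of the graph of $g$ lie on a minorant $\alpha+\beta s+\beta'e^{cs}$ with $\beta\ge0$ and $\beta',c>0$. Log-convexity of $g'$ gives these signs, and log-convexity of $g''$ keeps the curve below $g$. Lemma 4.1 then applies. Appendix B has the details. $\square$

**Theorem 4.4** (Exact Composition Rule). *Let $g\in C^4(-\infty,b)$, $b\le\infty$, with $g''>0$. The following are equivalent:*

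1. *$g\circ F$ is a metric generator for every metric generator $F$ with values below $b$;*
2. *$g'>0$ and $g''$ is log-convex.*

The proof is also in Appendix B. In this sign convention, the rule of [11] covers $g(s)=\int_0^\infty e^{cs}\,d\nu(c)$ with $\nu\ge0$, which constrains derivatives of every order. Theorem 4.4 shows that only the first four matter.

## 5 Theoretical Analysis

We first verify the hypothesis of Theorem 4.3 for Model V.

**Theorem 5.1** (Log-Convexity for the vMF Entropy). *For every $d\ge2$, the functions $g_d'$ and $g_d''$ are positive and log-convex on $[0,1)$.*

*Proof sketch.* Equation (1) gives an autonomous planar system for two logarithmic derivatives of $g_d'$. Its trajectory stays in a region bounded by three lines. Within that region, $(\log g_d'')''$ has positive derivative wherever it vanishes. Since it starts positive, it stays positive. Appendix C gives the computation. $\square$

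We can now answer the question of Section 1.1.

**Theorem 5.2** (Sharp Triangle Inequality for Novelty). *In Model V, VR or G, any batches $\boldsymbol z_1,\boldsymbol z_2,\boldsymbol z_3$ of sizes $n_1,n_2,n_3$ satisfy*
$$\rho(\boldsymbol z_1,\boldsymbol z_3)\le\sqrt{\frac{\max(n_1,n_2,n_3)}{n_2}}\;\big\{\rho(\boldsymbol z_1,\boldsymbol z_2)+\rho(\boldsymbol z_2,\boldsymbol z_3)\big\}. \tag{5}$$
*For every model, every $d\ge2$ and every triple of possible sizes, the constant cannot be reduced.*

*Proof sketch.* Proposition 4.2 and Theorems 4.3 and 5.1 show that $F$ is triangular. Monotonicity and homogeneity of $J$ in the weights turn (3) into (5). The constant is approached when two batches have the same statistic and one of the fitted distributions degenerates. Appendix D has the details. $\square$

By strict convexity, $\rho$ vanishes exactly when the two fitted distributions agree. At a common batch size, $\rho$ is thus a metric on fitted distributions, and the novelty condition excludes a union of metric balls. Appendix D also shows that no rescaling by a function of the two sizes makes $\rho$ a pseudometric across sizes.

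**Theorem 5.3** (Non-Euclidean Geometry). *In Model V or VR, let $d\ge2$, $n\ge2$ and $t>0$. The kernel $e^{-t\rho^2}$ on batches of size $n$ is not positive semidefinite. This remains true if the mean vectors are confined to one diameter of the ball and the radial statistics are fixed. In particular, $\rho$ has no isometric embedding in a Hilbert space.*

*Proof sketch.* Positive semidefiniteness would make $e^{2tnf}$ a Laplace transform. Then $A^{-1}=f'$ would extend meromorphically to the strip $|\operatorname{Re}x|<1$. We find a connected domain that contains a real ray, is mapped into this strip by $A$, and contains a critical point of $A$. This is a contradiction. Appendix E has the details. $\square$

Along a line, $-\log\det$ is a constant plus a sum of functions $-\log(1+\mu x)$. Each of these is a positive mixture of exponentials, up to constants, so its Jensen gap is a squared Hilbert distance (see Appendix A). By Theorem 5.3, the vMF function $F$ is therefore not a positive mixture of functions $-\log\det$ of affine matrix arguments, even up to affine terms.

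The remaining questions of Section 1.1 now have short answers.

**Corollary 5.4** (Consequences for MDL-Guided Sampling). *Let all proposals have size $n'$.*

1. *For a component $\boldsymbol z_i$ of size $n_i$ and proposals $\boldsymbol z',\boldsymbol z''$,*
$$\rho(\boldsymbol z_i,\boldsymbol z'')\ge\sqrt{\min(1,n'/n_i)}\;\rho(\boldsymbol z_i,\boldsymbol z')-\rho(\boldsymbol z',\boldsymbol z'').$$
2. *Let $\mathcal P$ be the set of proposals that meet the novelty and reliability conditions of [1] for the original graph. Suppose a proposal is kept only if its distance from each previously kept one exceeds $R$. If $\mathcal P$ contains $k$ batches at pairwise distances above $2R$, then after any $j<k$ proposals have been kept, some member of $\mathcal P$ can still be kept.*

*Proof.* Part 1 is (5) with $\boldsymbol z''$ in the middle. Part 2 is the usual packing argument (cf. [6]): by (5), each kept batch is within distance $R$ of at most one of the $k$ batches. $\square$

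## 6 Conclusion

Up to its size penalty, the description-length novelty score at a common batch size is a squared metric. For unequal sizes, (5) gives the exact loss in the triangle inequality. Metric arguments about packing and stability therefore apply to MDL-guided sampling in every dimension, although the vMF score does not define a positive definite Gaussian kernel.

Our results concern the latent novelty score. They do not describe the geometry of the reliability score or of the decoded graphs. We also do not know the smallest number of vMF batches that fails to embed in a Euclidean space.

## References

[1] I. Nakagawa and K. Yamanishi. An information theoretic framework for graph novelty generation via latent mixture modeling. arXiv:2606.19770, 2026.

[2] S. Acharyya, A. Banerjee and D. Boley. Bregman divergences and triangle inequality. *SIAM International Conference on Data Mining*, 2013.

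[3] R. Bhatia. *Matrix Analysis*. Springer, 1997.

[4] P. Chen, Y. Chen and M. Rao. Metrics defined by Bregman divergences. *Commun. Math. Sci.* 6, 2008.

[5] D. Endres and J. Schindelin. A new metric for probability distributions. *IEEE Trans. Inform. Theory* 49, 2003.

[6] T. Gonzalez. Clustering to minimize the maximum intercluster distance. *Theoret. Comput. Sci.* 38, 1985.

[7] S. Karlin and W. Studden. *Tchebycheff Systems*. Interscience, 1966.

[8] *NIST Digital Library of Mathematical Functions*, §10.40.

[9] D. Ruiz-Antolín and J. Segura. A new type of sharp bounds for ratios of modified Bessel functions. arXiv:1606.02008, 2016.

[10] S. Sra. Positive definite matrices and the S-divergence. *Proc. Amer. Math. Soc.* 144, 2016.

[11] S. Sra. Metrics induced by Jensen–Shannon and related divergences on positive definite matrices. arXiv:1911.02643, 2019.

[12] M. Telgarsky and S. Dasgupta. Agglomerative Bregman clustering. *ICML*, 2012.

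[13] D. Virosztek. The metric property of the quantum Jensen–Shannon divergence. arXiv:1910.10447, 2019.

[14] D. V. Widder. *The Laplace Transform*. Princeton University Press, 1941.

[15] T. Zhang. Metric properties: from S-divergence to quantum Jensen divergence. arXiv:2602.08164, 2026.

## Appendix A. Proof of Proposition 4.2

**Part 1.** Translating all points multiplies every Jensen gap of $e^x$ by the same factor, so take $x_1=0$. Put $q=2/(1+\omega)$ and $\tau_i=e^{x_i/2}$. Then $J_{1,1}(x_2,x_3)=(\tau_2-\tau_3)^2$ and $J_{\omega,1}(0,x_i)=h(\tau_i)$, where
$$h(\tau)=\omega+\tau^2-(1+\omega)\tau^q,\qquad h'(\tau)=2\tau-2\tau^{q-1}.$$
Since $2q-2=(1-\omega)q$, the weighted arithmetic–geometric mean inequality gives
$$h-\tfrac14h'^2=\omega+(1-\omega)\tau^q-\tau^{(1-\omega)q}\ge0 .$$
Thus $\sqrt{h+\varepsilon}$ is 1-Lipschitz for every $\varepsilon>0$, and so is $\sqrt h$. This is (3).

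**Part 2.** For a standard Gaussian vector $\xi$, we have $e^{c\|x\|^2}=\mathbb E\,e^{\sqrt{2c}\,\xi^\top x}$. Also $\|x\|^2=\lim_{c\downarrow0}(e^{c\|x\|^2}-1)/c$. Apply Part 1 and the closure properties.

**Part 3.** The scalar function $-\log v=\int_0^\infty(e^{-cv}-e^{-c})\,dc/c$ is triangular by Part 1. We pass to matrices by eigenvalue majorization, as Sra [10] does for equal weights.

Let $j_\omega(u)=(1+\omega)\log\frac{\omega+e^u}{1+\omega}-u$. The scalar case at the points $1,e^u,e^{u'}$ says
$$\sqrt{j_\omega(u')}\le\sqrt{j_\omega(u)}+\sqrt{j_1(u'-u)} .$$
Let $\ell(X,Y)$ be the decreasing vector of logarithms of the eigenvalues of $X^{-1}Y$. For $F=-\log\det$, simultaneous diagonalization by congruence gives $J_{\omega,1}(X,Y)=\sum_ij_\omega(\ell_i(X,Y))$. By Minkowski's inequality,
$$\sqrt{J_{\omega,1}(X,Z)}\le\sqrt{J_{\omega,1}(X,Y)}+\Big(\sum_ij_1\big(\ell_i(X,Z)-\ell_i(X,Y)\big)\Big)^{1/2}.$$

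The Gel'fand–Naimark theorem [3, §III.4] states that for invertible $U,V$, the vector $\log\sigma(UV)-\log\sigma(U)$ is majorized by $\log\sigma(V)$. Here $\sigma$ lists the singular values in decreasing order. With $U=X^{-1/2}Y^{1/2}$ and $V=Y^{-1/2}Z^{1/2}$, it shows that $\ell(X,Z)-\ell(X,Y)$ is majorized by $\ell(Y,Z)$. The function $j_1(u)=2\log\cosh(u/2)$ is convex, so the last sum is at most $J_{1,1}(Y,Z)$. Hence $-\log\det$ is triangular.

Finally,
$$v\log v=v-1+\int_0^\infty\Big(\frac{v-1}{1+c}-\log\frac{v+c}{1+c}\Big)dc .$$
So $\operatorname{tr}X\log X$ is a positive mixture of the functions $-\log\det(X+cI)$, up to affine terms. $\square$

## Appendix B. Proofs of Theorems 4.3 and 4.4

**Lemma B.1.** *Let $g$ be $C^2$ on an interval, with $g'$ and $g''$ positive and log-convex. For any $u,v$ in the interval there is $\psi(s)=\alpha+\beta s+\beta'e^{cs}$, with $\beta\ge0$ and $\beta',c>0$, such that $\psi\le g$ everywhere, with equality at $u$ and $v$.*

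*Proof.* We may assume $u<v$. For $c>0$ put
$$E_c(s)=g'(u)+\big(g'(v)-g'(u)\big)\frac{e^{c(s-u)}-1}{e^{c(v-u)}-1}.$$
This function agrees with $g'$ at $u$ and $v$.

Define $c_0>0$ by $e^{c_0(v-u)}=g'(v)/g'(u)$. Then $E_{c_0}(s)=g'(u)e^{c_0(s-u)}$, which is at least $g'(s)$ on $[u,v]$ by log-convexity. As $c\to\infty$,
$$\int_u^vE_c\to(v-u)g'(u)<g(v)-g(u).$$
So some $c\ge c_0$ satisfies $\int_u^vE_c=g(v)-g(u)$. Set $\psi(s)=g(u)+\int_u^sE_c$. It has the stated form, with $\beta'>0$ and
$$\beta=g'(u)-\frac{g'(v)-g'(u)}{e^{c(v-u)}-1}\ge0 .$$

The difference $\Delta=g-\psi$ and its derivative vanish at $u$ and $v$. By Rolle's theorem, $\Delta''$ has zeros $u'<v'$ in $(u,v)$. The sign of $\Delta''$ is that of the convex function $\log g''(s)-cs-\log(\beta'c^2)$. Hence $\Delta''\le0$ on $[u',v']$ and $\Delta''\ge0$ elsewhere.

On each of the two outer intervals, $\Delta$ is convex and has a double zero, so it is nonnegative. On $[u',v']$ it is concave with nonnegative endpoint values, so it is nonnegative there too. $\square$

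*Proof of Theorem 4.3.* Given points $x,y$, apply Lemma B.1 with $u=\|x\|^2$ and $v=\|y\|^2$. The function $\psi(\|\cdot\|^2)$ is triangular by Proposition 4.2. It lies below $g(\|\cdot\|^2)$ and equals it at $x$ and $y$. Apply Lemma 4.1. $\square$

*Proof of Theorem 4.4.* We use the fact that any three points of a pseudometric space embed isometrically in the Euclidean plane. This three-point approach follows [11].

(2)⇒(1). The function $g'(s)=g'(-\infty)+\int_0^\infty g''(s-u)\,du$ is a positive mixture of log-convex functions, hence log-convex. By Lemmas B.1 and 4.1, it suffices to show that $e^{cF}$ is a metric generator for $c>0$. It is convex, and for any three points,
$$e^{cF((x_i+x_j)/2)}=e^{cF(x_i)/2}\,e^{cF(x_j)/2}\,e^{-cJ_{1,1}(x_i,x_j)/2}.$$
The Gaussian kernel on the plane is positive semidefinite, so this $3\times3$ matrix is the Gram matrix of some vectors $v_1,v_2,v_3$. The Jensen gaps of $e^{cF}$ are then $\|v_i-v_j\|^2$, and the triangle inequality follows.

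(1)⇒(2). Take $F(x)=s+x^2$ near $x=0$. Convexity of $g\circ F$ gives $g'(s)\ge0$ for every $s$, and $g''>0$ then gives $g'>0$.

Next take $F(x)=x$, so that $g$ itself is a metric generator. The planar embedding gives $\sum_{i,j=1}^3c_ic_j\,g((s_i+s_j)/2)\ge0$ whenever $\sum_ic_i=0$. For $w\in\mathbb R$, choose
$$(s_i)=(s-2h,\ s,\ s+2h),\qquad(c_i)=\Big(\frac1{h^2}-\frac w{2h},\ -\frac2{h^2},\ \frac1{h^2}+\frac w{2h}\Big).$$
Letting $h\to0$ gives $g''''+2wg'''+w^2g''\ge0$ for every $w$. Hence $g''g''''\ge(g''')^2$, which is log-convexity of $g''$. This last step recovers the necessary condition of [4]. $\square$

## Appendix C. Proof of Theorem 5.1

Put $a(s)=2g_d'(s)$. With $s=x^2$ we have $f'(x)=xa(s)$ and $f''(x)=a+2sa'$. Since $f'=A^{-1}$, equation (1) becomes
$$\frac1{a+2sa'}+\frac pa=1-s. \tag{6}$$
Comparing Taylor coefficients in (6), with $\sigma=\frac d{d+2}s$, gives
$$\frac ad=1+\sigma+\frac{d+8}{d+4}\sigma^2+\frac{d^2+14d+120}{(d+4)(d+6)}\sigma^3+O(\sigma^4). \tag{7}$$
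In particular $a'(0)>0$ and
$$(\log a')''(0)=\frac{2d^2\,(d^3+10d^2+208d+672)}{(d+2)^2(d+4)^2(d+6)}>0. \tag{8}$$

**Step 1: a planar system.** Let $[0,s_*)$ be the maximal subinterval of $[0,1)$ starting at $0$ on which $a'>0$. On $(0,s_*)$, write $D=2s\,\frac{\mathrm d}{\mathrm ds}$ and define
$$W=\frac{a'}{a^2},\qquad\eta=\frac{Da}a>0,\qquad\chi=\frac{DW}W,\qquad m=1+\eta,\qquad N=2+\eta+\chi .$$
Since $\eta=2saW$, we have $D\eta=\eta N$.

Equation (6) reads $(p+1/m)/a=1-s$. Applying $D$ and dividing by $-\eta/a=-2sW$ gives
$$p+\frac1m+\frac N{m^2}=\frac1W .$$
Applying $D$ again gives $D\chi/m^2-2\eta N^2/m^3=-\chi/W$. Therefore
$$D\eta=\eta N,\qquad D\chi=\frac{2\eta N^2}m-\chi\,(pm^2+m+N). \tag{9}$$

**Step 2: an invariant region.** We claim that on $(0,s_*)$,
$$0<\chi<2\eta\qquad\text{and}\qquad\chi<1+\eta. \tag{10}$$
By (7), $\eta\to0$ and $\chi/\eta\to8/(d+4)\in(0,2)$ as $s\to0$. So (10) holds for small $s$. At a first point of failure, one of three equalities would hold. Using (9) and $p\ge1$, we find in each case that the derivative points strictly into the region.

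- If $\chi=0$, then $D\chi=2\eta N^2/m>0$.
- If $\chi=2\eta$, then $N=2+3\eta$ and
$$\frac m{2\eta}D(\chi-2\eta)\le N^2-m^3-m^2-2mN=-(2+3\eta+\eta^2+\eta^3)<0 .$$
- If $\chi=m$, then $N=2m+1$ and
$$\begin{aligned}mD(\chi-m)&\le2(m-1)(2m+1)^2-m^2(m^2+3m+1)-m(m-1)(2m+1)\\&=-m(m+1)(m-2)^2-m-2<0 .\end{aligned}$$

None of these can occur at a first exit, so (10) holds.

Since $\chi>0$, both $W$ and $a$ increase. Thus $a'=Wa^2\ge a'(0)>0$, which forces $s_*=1$. Moreover $(\log a)'=Wa$ increases, so $a$ is log-convex.

**Step 3: log-convexity of $a'$.** Put
$$M=\frac{Da'}{a'}=\chi+2\eta,\qquad Q=m\,(DM-2M)=4s^2m\,(\log a')'' .$$
We must show $Q>0$. Using (9) and $m+N=M+3$, we obtain
$$Q=(M+3)(2\eta N-m\chi)-2mM-pm^3\chi .$$
Since $2\eta N-m\chi=(\eta-1)M+6\eta$, this is
$$Q=G-pm^3\chi,\qquad G=\eta K-M^2-5M,\qquad K=M^2+7M+18 .$$

By (8), $Q>0$ for small $s>0$. Suppose that $Q$ has a first zero in $(0,1)$. At that point $DQ\le0$, and
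$$G=pm^3\chi>0,\qquad DM=2M,\qquad D\chi=2M-2\eta N=2\chi-2\eta(\eta+\chi).$$
It follows that
$$DG=2G+\eta(\eta+\chi)K+(4\eta-2)M^2+14\eta M,$$
$$D(pm^3\chi)=G\Big(\frac{3\eta N}m+2-2\eta-\frac{2\eta^2}\chi\Big).$$
Put $\delta=\chi-\eta$, so that $N=2m+\delta$. Subtracting, and using $\eta K-G=M^2+5M$, gives
$$\frac{DQ}\eta=\Big(6-\frac2\eta\Big)M^2+24M+\delta B,\qquad B=K-G\Big(\frac3m+\frac2\chi\Big).$$
By (10) we have $0<M<4\eta$ and $-\eta<\delta<1$. Hence
$$DQ/\eta>6M^2+16M+\delta B. \tag{11}$$

*Case $\delta\le0$.* Here $\chi\le\eta$, so $B\le K-G/\eta=(M^2+5M)/\eta$. Therefore $\delta B\ge-(M^2+5M)$.

*Case $\delta>0$.* Here $M>3\eta$, so
$$G=\eta M^2+(7\eta-M)M+(18\eta-5M)<\eta\,(M^2+4M+3).$$
Both $m$ and $\chi$ exceed $\eta$, so $B>K-5G/\eta>-(4M^2+13M)$. Since $\delta<1$, we get $\delta B>-(4M^2+13M)$.

In both cases (11) gives $DQ>0$, a contradiction. Thus $Q>0$ on $(0,1)$, and $a'$ is log-convex. $\square$

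## Appendix D. Proof of Theorem 5.2

**The inequality.** The function $F$ is triangular in Model V by Theorems 4.3 and 5.1, in Model G by Proposition 4.2, and in Model VR by closure under sums.

The gap $J_{n,n'}(x,y)$ is homogeneous of degree one in $(n,n')$. It is also nondecreasing in each weight. Indeed, with $w=(nx+n'y)/(n+n')$,
$$\partial_{n'}J_{n,n'}(x,y)=F(y)-F(w)-\langle\nabla F(w),y-w\rangle\ge0,$$
and similarly for $n$.

By symmetry assume $n_1\le n_3$. Let $x_i$ be the statistic of $\boldsymbol z_i$. Inequality (3) with $\omega=n_1/n_3$ gives
$$\sqrt{J_{n_1,n_3}(x_1,x_3)}\le\sqrt{J_{n_1,n_3}(x_1,x_2)}+\sqrt{J_{n_3,n_3}(x_2,x_3)} .$$
Put $\Gamma=\max(n_1,n_2,n_3)/n_2\ge1$. Coordinatewise, $(n_1,n_3)\le\Gamma(n_1,n_2)$ and $(n_3,n_3)\le\Gamma(n_2,n_3)$. Monotonicity, homogeneity and (2) now give (5).

**Optimality.** Every point of the domain of $F$ is the statistic of a batch of each possible size. In Model V, the length of the mean is continuous on the connected set $(\mathbb S^{d-1})^n$ and takes the values $0$ and $1$. A rotation then fixes the direction. In the Gaussian case, apply an affine map to any batch.

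Fix a statistic $x$. Let $y$ converge to a finite boundary point of the domain with $F(y)\to\infty$. In Model G, shrink the covariance to zero. In Models V and VR, let the mean vector tend to a unit vector; then $f$ diverges because $1-A(\lambda)\sim p/(2\lambda)$. Every proper weighted average of $x$ and $y$ converges to a point of the domain, so
$$J_{n,n'}(x,y)=n'F(y)+O(1).$$

Both choices below have $\rho(\boldsymbol z_2,\boldsymbol z_3)=0$, and
$$\frac{\rho(\boldsymbol z_1,\boldsymbol z_3)^2}{\rho(\boldsymbol z_1,\boldsymbol z_2)^2}\to\begin{cases}n_3/n_2&\text{if }(x_1,x_2,x_3)=(x,y,y),\\1&\text{if }(x_1,x_2,x_3)=(y,x,x).\end{cases}\tag{12}$$
Exchanging the indices 1 and 3 gives $n_1/n_2$ as well. The square of any valid constant in (5) is therefore at least $\Gamma$. $\square$

Suppose finally that $c(n,n')\rho$ were a pseudometric across sizes for some positive function $c$. Whenever $x_2=x_3$, the batches $\boldsymbol z_2$ and $\boldsymbol z_3$ would be equidistant from $\boldsymbol z_1$. The ratio in (12) would then depend only on the sizes, which is false for $n_2\ne n_3$.

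## Appendix E. Proof of Theorem 5.3

Parametrize a diameter by $x\in(-1,1)$ and put $h=e^{2tnf}$. On this diameter the kernel equals
$$e^{-tnf(x)}\,e^{-tnf(y)}\,h\Big(\frac{x+y}2\Big).$$
Suppose that it is positive semidefinite. Then so is the kernel $h((x+y)/2)$.

The Bernstein–Widder theorem [14, Ch. VI, §21] states that a continuous function with this property on an open interval is the two-sided Laplace transform of a positive measure there. So $h$ extends holomorphically to the strip $S=\{|\operatorname{Re}x|<1\}$. The function $\Phi=h'/(2tnh)$ is meromorphic on $S$ and equals $A^{-1}$ on $(-1,1)$.

For a large constant $R_0$, let
$$\Omega=\{z\in\mathbb C:\ \operatorname{Re}z>R_0,\ \ \operatorname{Re}z>\log|z|-p\}.$$
This open set contains the ray $(R_0,\infty)$. Each of its points is joined to the ray by a vertical segment in $\Omega$, so it is connected. On $\Omega$ we have $|e^{-2z}|<e^{2p}|z|^{-2}$.

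The Hankel expansion [8, (10.40.5)] states that, uniformly as $z\to\infty$ with $0\le\arg z\le\pi/2$,
$$I_\nu(z)=\frac{e^z}{\sqrt{2\pi z}}\Big[1-\frac{4\nu^2-1}{8z}+\frac{(4\nu^2-1)(4\nu^2-9)}{128z^2}+O(|z|^{-3})+ie^{i\pi\nu}e^{-2z}\big(1+O(|z|^{-1})\big)\Big].$$
Take $\nu=d/2-1$ and put $\varepsilon=ie^{i\pi\nu}$. For large $R_0$, the ratio $A=I_{\nu+1}/I_\nu$ is holomorphic on $\Omega$. On $\Omega\cap\{\operatorname{Im}z\ge0\}$,
$$A(z)=1-\frac p{2z}+\frac{p(p-2)}{8z^2}-2\varepsilon e^{-2z}+O(|z|^{-3}). \tag{13}$$
Substituting this into (1) gives
$$A'(z)=\frac p{2z^2}+4\varepsilon e^{-2z}+O(|z|^{-3}). \tag{14}$$

By (13) and conjugate symmetry, throughout $\Omega$ we have $|1-A(z)|=O(|z|^{-1})$ and
$$\operatorname{Re}(1-A(z))=\frac{\frac p2\operatorname{Re}z+O(1)}{|z|^2}.$$
The implied constants do not grow when $R_0$ is increased. Hence $A(\Omega)\subset S$ for large $R_0$. The identity $\Phi(A(z))=z$ holds on the real ray, and so on all of $\Omega$ by the identity theorem. Thus $A$ is injective on $\Omega$, and $A'$ has no zero there.

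Now put $z_k=\log(\pi k)+i\pi k$ for integers $k\ge1$. If $\zeta$ ranges over a compact subset of $\{\operatorname{Re}\zeta>-p\}$, then $z_k+\zeta\in\Omega$ for all large $k$. By (14),
$$(\pi k)^2A'(z_k+\zeta)\to-\frac p2+4\varepsilon e^{-2\zeta}$$
uniformly on such sets. The limit is nonconstant and has a zero with $\operatorname{Re}\zeta=\frac12\log(8/p)>-p$. By Hurwitz's theorem, $A'$ has a zero in $\Omega$. This contradiction proves that the kernel is not positive semidefinite.

The Gaussian kernel on a Hilbert space is positive semidefinite, so $\rho$ has no isometric Hilbert embedding. $\square$
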